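# Joint learning of a quantile curve and its non-crossing increments: the minimax exponent and its three regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-crossing multi-quantile regression writes finitely many conditional quantiles as one central curve plus non-negative increments. Learning these jointly should allow smooth increments to be estimated faster than a rough centre. We determine how much can be gained. Let the centre be $\alpha$-Hölder and the increments $\beta$-Hölder on $[0,1]^d$, with a design density bounded above and below. Let the conditional distribution function be $\gamma$-Hölder in the response, $\gamma\ge1$, with a density bounded below near the modelled quantiles. No other regularity in the covariate is assumed. For sufficiently large class constants, the minimax risk for an increment at a point is $n^{-\kappa+o(1)}$, where

$$\kappa=\min\left\{\frac{1}{2+d/\beta},\ \frac{\gamma\alpha}{2\alpha+d},\ \frac{1+D\alpha/d}{2+d/\beta+D}\right\},\qquad D=\frac{d}{\min(\alpha,1)}+\frac1{\gamma-1},$$

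and the last term of the minimum is $\alpha/d$ when $\gamma=1$. Thus, if the conditional density is merely bounded, even a constant increment has the same minimax exponent as the centre. If the density has any Hölder regularity, increments smoother than the centre are polynomially easier. We also obtain the exact condition under which not knowing the centre leaves the exponent unchanged.

*Keywords:* non-crossing quantiles, joint learning, minimax rates, kernel sum-of-squares

## 1 Introduction

A prediction band has a position and a width, and the two often behave differently. The position may follow a complicated signal while the width varies slowly or not at all. It is then natural to hope that the width can be learned faster than the position.

Much of the work on several quantile curves is about keeping them ordered. This can be done by sorting (Chernozhukov et al. 2010), by constraints (Takeuchi et al. 2006; Bondell et al. 2010) or by a location-scale restriction (He 1997). Marteau-Ferey et al. (2020) instead add kernel sum-of-squares (kSoS) increments to the median. Allain and Da Veiga (2026) show that the median and the increments can be fitted in one convex problem, each in its own function space. In their experiments the joint fit improves on a sequential one, and they leave convergence rates to future work.

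For the mean and the variance, the effect of a rough centre is well studied. Hall and Carroll (1989) and Wang et al. (2008) treat fixed designs, and Shen et al. (2020) treat univariate random designs. For a constant variance, an $\alpha$-Hölder mean and a rough design with $1<\alpha<d/4$, the exponent $2(\alpha+1)/(d+4)$ was recently attained by Dobriban et al. (2026) and by Aronow and Lopatto (2026), who also proved it optimal. Smooth differences of two rough mean functions are studied by Gao and Han (2020) and Kennedy et al. (2024). We are not aware of a corresponding minimax theory for quantile increments.

This paper provides one, for any finite set of levels. Our contributions are as follows:

- First, we find the minimax exponent for an increment at a point, in every dimension and for all Hölder exponents of the centre, the increments and the conditional law, under Assumptions 3.1 to 3.3 below.
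- Second, we show that any polynomial benefit of joint learning depends on regularity of the conditional density in the response. With a density that is only bounded above and below, there is none in the worst case. This lower bound also holds in the kSoS model with Matérn kernels.
- Third, we identify a regime in which the exponent mixes the regularity of the centre with that of the conditional density. In this regime the exponent keeps increasing with $\gamma$, however large $\gamma$ is.
- Fourth, we construct an estimator attaining the exponent. It corrects a pilot fit across scales and then compares close pairs of observations.

All statements concern worst-case pointwise risk and are sharp up to factors $n^{o(1)}$. Our estimator uses the parameters of the class. It is not the penalized kSoS estimator, whose optimality we do not claim.

Section 2 recalls the model and two benchmarks. Section 3 states the main theorem, and Section 4 draws its consequences. Section 5 concludes, and the proofs are in Section 6.

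## 2 Non-crossing multi-quantile regression

We observe $n$ independent copies of $Z=(X,Y)\in[0,1]^d\times\mathbb R$. Write $F(y|x)$ and $f(y|x)$ for the conditional distribution function and density. For levels $0<\tau_1<\dots<\tau_J<1$, with $J\ge2$, the quantile curves satisfy $F(q_j(x)|x)=\tau_j$. One of them, $g=q_{j_0}$, is the *centre*, typically the median. The *increments* are

$$\Delta_j=q_{j+1}-q_j\ge0 .$$

Any estimate of the centre, together with non-negative estimates of the increments, gives non-crossing curves. In Allain and Da Veiga (2026), $g$ lies in a reproducing kernel Hilbert space (RKHS). Each increment has the form $\langle\phi_j(x),\mathcal A_j\phi_j(x)\rangle$, where $\mathcal A_j$ is a positive semi-definite operator on another RKHS with feature map $\phi_j$.

Suppose that $g$ has smoothness $\alpha$ and the increments have smoothness $\beta$, and set

$$\kappa_0=\frac{\alpha}{2\alpha+d},\qquad \kappa_1=\frac{\beta}{2\beta+d}.$$

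Classical theory (Stone 1980; Chaudhuri 1991) gives two benchmarks. Fitting the curves separately and subtracting them gives the exponent $\min(\kappa_0,\kappa_1)$. An oracle who knows $g$ obtains $\kappa_1$. The question is where the truth lies when $\beta>\alpha$.

Results for variances do not answer it. They rest on the fact that the expectation of $(Y-Y')^2/2$, for two nearby observations, is the variance plus a small bias. For a curve $\bar q$ near $q_j$, one only has

$$\tau_j-F(\bar q(x)|x)\approx f(\bar q(x)|x)\,\big(q_j(x)-\bar q(x)\big). \tag{1}$$

The slope in (1) is unknown, differs between levels, and may vary arbitrarily with $x$. Results on residual distributions (Akritas and Van Keilegom 2001; Müller et al. 2004) avoid this difficulty by assuming that the errors, possibly rescaled, are independent of $X$. The multi-quantile model makes no such assumption, since it restricts only $J$ curves.

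## 3 Minimax exponent

For $s>0$, the $C^s$ norm is the maximum of the sup norms of the derivatives of order less than $s$ and of the Hölder seminorms, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. In particular, $C^1$ means Lipschitz. Fix $\alpha>0$, $\beta\in(0,\infty]$, $\gamma\ge1$ and $M>1$.

**Assumption 3.1.** *The density $p$ of $X$ satisfies $1/M\le p\le M$.*

**Assumption 3.2.** *For every $x$, $\|F(\cdot|x)\|_{C^\gamma(\mathbb R)}\le M$, and $f(y|x)\ge1/M$ for almost every $y$ within distance $1/M$ of one of the $q_j(x)$.*

**Assumption 3.3.** *$\|g\|_{C^\alpha}\le M$ and $\|\Delta_j\|_{C^\beta}\le M$ for all $j$. When $\beta=\infty$, the second condition means that each $\Delta_j$ is a constant in $[0,M]$.*

Let $\mathcal P$ be the class of laws satisfying these assumptions. Fix an increment $\Delta=\Delta_{j_*}$ and a point $x_0\in[0,1]^d$, and define

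$$\mathfrak R_n=\inf_{\widehat\Delta}\ \sup_{\mathcal P}\ \mathbb E\,|\widehat\Delta-\Delta(x_0)| .$$

Put $a=\alpha/d$, $b=d/\beta$ and $\bar\alpha=\min(\alpha,1)$, so that $\kappa_1=1/(2+b)$. Define

$$\kappa_2=\gamma\kappa_0,\qquad \kappa_3=\frac{1+Da}{2+b+D},\qquad D=\frac d{\bar\alpha}+\frac1{\gamma-1},$$

with $\kappa_3=a$ when $\gamma=1$.

**Theorem 3.1.** *There is $M_0$, depending only on $d,\alpha,\beta,\gamma$ and the levels, such that for every $M\ge M_0$,*

$$\mathfrak R_n=n^{-\kappa+o(1)},\qquad \kappa=\min(\kappa_1,\kappa_2,\kappa_3).$$

The theorem is the combination of the four propositions below. In them, $\epsilon>0$ is arbitrary, $n$ is large, and $c,C>0$ do not depend on $n$.

**Proposition 3.1.** *There is a non-negative estimator whose risk over $\mathcal P$ is at most $Cn^{-\kappa+\epsilon}$.*

The proof is in Section 6.2. Linearizing as in (1) around a pilot fit costs $n^{-\min(\gamma,2)\kappa_0}$. We then correct the pilot on finer and finer cells until they contain few observations, which leaves a bias of about $n^{-a}$. To reduce this bias by a further factor $\mu$, we compare observations at distance about $n^{-1/d}\mu^{1/\bar\alpha}$, and we measure the conditional density in a response window of width $\mu^{1/(\gamma-1)}$. Together these multiply the variance by $\mu^{-D}$, which explains $\kappa_3$.

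Debiasing by products of independent statistics follows the higher-order approach of Robins et al. (2008). Correcting close pairs by a coarser polynomial fit is the idea of Dobriban et al. (2026) and Aronow and Lopatto (2026). The additional task here is to choose the resolutions in $x$ and in $y$ together.

The three lower bounds hold for $M\ge M_0$, even when $X$ is known to be uniform.

**Proposition 3.2.** *$\mathfrak R_n\ge cn^{-\kappa_1}$, even if $g$ is known.*

**Proposition 3.3.** *$\mathfrak R_n\ge cn^{-\kappa_2-\epsilon}$, even if all increments are known to be constant.*

**Proposition 3.4.** *If $\kappa_3<\min(\kappa_1,\kappa_2)$, then $\mathfrak R_n\ge cn^{-\kappa_3-\epsilon}$.*

Proposition 3.2 is the classical two-point bound, recalled in Section 6.3. Proposition 3.3, proved in Section 6.4, uses moment matching as in Lepski et al. (1999). Its difficulty is that the increments must remain exactly constant, including where the random bumps forming the centre overlap. We handle this with an algebraic lemma.

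The proof of Proposition 3.4, in Section 6.5, adapts the scheme of Aronow and Lopatto (2026): interpolate on small configurations, realize the interpolant through prescribed moments, and compare connected components. The conditional density takes the role of their unknown design density. We add a second interpolation, in the response variable, which produces the term $1/(\gamma-1)$ in $D$.

## 4 Illustration on statistical learning problems

Throughout this section, $M\ge M_0$. Note that for $\gamma>1$,

$$\kappa_3=\frac{(2+b)\kappa_1+Da}{2+b+D} \tag{2}$$

is a weighted average of $\kappa_1$ and $a$. Note also that $a>\kappa_0$.

### 4.1 Separate and joint learning

**Corollary 4.1.** *Let $\beta>\alpha$. If $\gamma=1$, then $\kappa=\kappa_0$. If $\gamma>1$, then $\kappa>\kappa_0$.*

This follows at once from (2). Under the usual assumption of a density bounded above and below, subtracting two separate fits therefore already has the optimal exponent, even for a band of constant width. Any Hölder regularity of the density in the response makes a polynomial improvement possible.

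The obstruction is also present in the kernel model of Section 2.

**Corollary 4.2.** *Let $\alpha>d/2$. Replace Assumption 3.3 by the following: $g$ has norm at most $M$ in the RKHS of a fixed Matérn kernel of Sobolev order $\alpha$, and the increments are kSoS functions for fixed Matérn kernels, with $\|\mathcal A_j\|_\star\le M$. For $M$ large enough, the minimax risk is at least $n^{-\gamma\alpha/(2\alpha+d)-o(1)}$.*

The proof is at the end of Section 6.4.

### 4.2 Learning as if the centre were known

Solving $\kappa_2\ge\kappa_1$ and $\kappa_3\ge\kappa_1$ gives the following.

**Corollary 4.3.** *The oracle exponent $\kappa_1$ is attainable if and only if*

$$\frac d\alpha\le\min\Big\{2+\frac d\beta,\ \gamma\Big(2+\frac d\beta\Big)-2\Big\}.$$

*For constant increments, $\kappa=1/2$ if and only if $\gamma>1$ and $\alpha\ge d/\min(2,2\gamma-2)$.*

In particular, when $\gamma=1$, no finite smoothness of the centre allows a constant width to be estimated at the parametric rate.

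### 4.3 Rough centres

If $a<\kappa_1$, both $\kappa_2$ and $\kappa_3$ increase strictly with $\gamma$, and $\kappa_3<\kappa_1$. Every additional derivative of the conditional density then improves the exponent. Table 1 gives an example.

Table 1: Exponent for a constant increment, with $d=4$ and $\alpha=1$.

| $\gamma$ | $1$ | $3/2$ | $2$ | $3$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\kappa$ | $1/6$ | $1/4$ | $9/28$ | $17/52$ | $\to1/3$ |
| active term | $\kappa_2$ | $\kappa_2$ | $\kappa_3$ | $\kappa_3$ | $\kappa_3$ |

For $\alpha\le1$, the limit of $\kappa_3$ as $\gamma\to\infty$ is $2/(2+d/\alpha+d/\beta)$. This is the exponent that Gao and Han (2020) found for a difference of two mean functions, with smoothness indices at most one. For $\alpha\le1$ and $a<\kappa_1$, quantile increments are therefore strictly harder than this at every finite $\gamma$.

## 5 Conclusion

We have determined the pointwise minimax exponent for the increments of a non-crossing multi-quantile model over Hölder classes. It is set by three separate obstacles: the regularity of the increment, the error of linearizing around an estimated centre, and the scarcity of observations that are close in the covariate and informative about the density at the quantile. The last two involve the regularity of the conditional density, which does not enter the usual rate for a single quantile curve.

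Several questions remain. We have not identified the $n^{o(1)}$ factors, and our estimator does not adapt to unknown smoothness. It would also be useful to know for which parameters the penalized pinball estimator of Allain and Da Veiga (2026) attains $\kappa$.

## 6 Proofs

### 6.1 Notations

We fix a small $\epsilon>0$ and take $n$ large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\epsilon$ and on the parameters of the class. We write $A\preceq B$ if $A\lesssim n^{C\epsilon}B$ with $C$ independent of $\epsilon$. It suffices to prove the propositions with $C\epsilon$ in place of $\epsilon$.

The norm $\|\cdot\|$ of a function is its sup norm. A *cell* is a dyadic subcube of $[0,1]^d$. For a cell $Q$, $\phi_Q$ is the vector of monomials of a given degree in the coordinates mapping $Q$ onto $[0,1]^d$, extended by zero outside $Q$.

By (2), $\kappa=\min(\kappa_0,\kappa_1)$ if $\gamma=1$ or $\beta<\alpha$. If $\gamma>1$ and $\beta\ge\alpha$, then

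$$\kappa_0\le\kappa\le\min(\gamma,2)\,\kappa_0. \tag{3}$$

Only $\kappa\le2\kappa_0$ needs an argument. If $a\ge1/2$, then $\kappa_1\le1/2\le2\kappa_0$. If $a<1/2$, the ratio $(1+Da)/(2+D)$ decreases in $D$, and $D\ge1/a$. Hence $\kappa_3\le2/(2+1/a)=2\kappa_0$.

### 6.2 Upper bound

We start with a standard pilot estimator.

**Lemma 6.1.** *Suppose $\|q_j\|_{C^s}\lesssim1$. From $N$ observations one can construct $\hat q_j$, polynomial of degree less than $s$ on each cell of side $h\asymp N^{-1/(2s+d)}$, such that $\|\hat q_j-q_j\|\lesssim h^s\log N$ with probability at least $1-N^{-2}$.*

*Proof.* For a cell $Q$, a subcube $Q'\subset Q$ and a polynomial $P$, let

$$\mathbb Z(P,Q')=\frac1{Nh^d}\sum_i\mathbf 1_{Q'}(X_i)\big(\mathbf 1\{Y_i\le P(X_i)\}-\tau_j\big),$$

and let $z(P,Q')$ be its expectation. On $Q$, take for $\hat q_j$ a polynomial $\hat P$ minimizing $\sup_{Q'}|\mathbb Z(P,Q')|$ up to $1/N$.

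The sets involved form a Vapnik–Chervonenkis class. Apply the VC inequality given the number of points in $Q$, and Bernstein's inequality to that number. With the required probability, $|\mathbb Z-z|\lesssim h^s\sqrt{\log N}$ uniformly in $Q,Q',P$. A Taylor polynomial $P^*$ of $q_j$ has $|z(P^*,Q')|\lesssim h^s$. Therefore $\sup_{Q'}|z(\hat P,Q')|\lesssim h^s\sqrt{\log N}$.

Let $t=\sup_Q|\hat P-P^*|$. By Markov's inequality for polynomials, $\hat P-P^*$ has constant sign and modulus at least $t/2$ on a subcube $Q'$ of side $\gtrsim h$. Unless $t\lesssim h^s$, Assumptions 3.1 and 3.2 give $|z(\hat P,Q')|\gtrsim\min(t,1)$. The bound on $t$ follows. □

*Proof of Proposition 3.1.* Relabel the two curves so that $\Delta=q_2-q_1$. Both have bounded $C^{\min(\alpha,\beta)}$ norm. Our final estimates are clipped to $[0,M]$. If $\gamma=1$ or $\beta<\alpha$, the estimator $\hat q_2(x_0)-\hat q_1(x_0)$ suffices. Assume from now on that $\gamma>1$ and $\beta\ge\alpha$.

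Split the sample into batches of size $N=\lfloor n/\log^2n\rfloor$. We shall use $O(\log n)$ of them. Put

$$\rho=n^{-\kappa},\qquad r=N^{-\kappa_0}\log N,\qquad\bar\gamma=\min(\gamma,2).$$

By (3), $\rho\le r$ and $r^{\bar\gamma}\preceq\rho$. Apply Lemma 6.1 with $s=\alpha$ to the first batch, and call the cell side $h_0$. We condition on this batch and assume $\|\hat q_j-q_j\|\lesssim r$. Events of probability $O(N^{-2})$ do not affect the risk bound.

**First step: local statistics.**

Let $\mathcal K$ be a bounded kernel on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$. Given reference curves $\bar q_j$ with $|\bar q_j-q_j|\lesssim r$, define for $0<w\le1$

$$S_j(Z)=\tau_j-\mathbf 1\{Y\le\bar q_j(X)\},\qquad K_j^w(Z)=\frac1w\mathcal K\Big(\frac{Y-\bar q_j(X)}w\Big),\qquad f_j(x)=f(\bar q_j(x)|x).$$

Then $1/M\le f_j\le M$, and Taylor's formula gives

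$$\begin{aligned}
\mathbb E[S_j|x]&=f_j(x)(q_j-\bar q_j)(x)+O(r^{\bar\gamma}),\\
\mathbb E[K_j^w|x]&=f_j(x)+O(w^{\gamma-1}),\qquad \mathbb E[(K_j^w)^2|x]\lesssim1/w .
\end{aligned}\tag{4}$$

We always take $\bar q_1=\hat q_1$.

**Second step: correction across scales.**

Let $\eta=N^{-\epsilon\min(1,\gamma-1)}$. Choose dyadic sides $h_0\ge h_1\ge\dots\ge h_L$ with

$$Nh_L^d\asymp N^{4\epsilon},\qquad h_k^\alpha\gtrsim\eta\,h_{k-1}^\alpha .$$

This is possible with $L$ independent of $n$, so constants may grow from one scale to the next. Set $\sigma_k^2=\log^2N/(Nh_k^d)$, so that $r\lesssim\sigma_k\le1$. Let $\mathcal V_k$ be the space of functions that are polynomial of degree less than $\alpha$ on each cell of side $h_k$, and use this degree for $\phi_Q$.

For each of these cells, the matrix $G_Q=|Q|^{-1}\int\phi_Q\phi_Q^\top f_1p$ has eigenvalues $\asymp1$. Estimate it on a second batch by

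$$\hat G_Q=\frac1{N|Q|}\sum_i\phi_Q(X_i)\phi_Q(X_i)^\top K_1^{N^{-\epsilon}}(Z_i).$$

By (4) and Bernstein's inequality, $\hat G_Q=G_Q+O(\eta)$ for all cells with probability $1-O(N^{-2})$. We condition on this batch too, and assume this bound. The operator

$$T_k\psi=\sum_{Q\text{ of side }h_k}\phi_Q^\top\hat G_Q^{-1}\,|Q|^{-1}\!\int\phi_Q\psi$$

is self-adjoint and bounded on $L^2$, and it is bounded on $L^\infty$. For $\psi\in\mathcal V_k$ we have $\|T_k(pf_1\psi)-\psi\|\lesssim\eta\|\psi\|$. Hence, for every bounded $\psi$,

$$\|T_k(pf_1\psi)-\psi\|\lesssim\eta\|\psi\|+\operatorname{dist}_\infty(\psi,\mathcal V_k). \tag{5}$$

For $k=1,\dots,L$, use a fresh batch to define $\xi_k\in\mathcal V_k$ on each cell $Q$ of side $h_k$ by

$$\xi_k=\phi_Q^\top\hat G_Q^{-1}\frac1{N|Q|}\sum_i\phi_Q(X_i)R_k(Z_i),\qquad R_k(Z)=S_1(Z)-\sum_{1\le l<k}K_1^{\sigma_l^2}(Z)\,\xi_l(X).$$

Write $m_k=\mathbb E\xi_k$, $e_k=q_1-\hat q_1-\sum_{l\le k}m_l$ and $e=e_L$.

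**Lemma 6.2.** *There is a number $E\preceq n^{-a}+\rho$ such that:*

1. *$\|e\|+\sum_k\sigma_k^{2\gamma-2}\|m_k\|\lesssim E$.*
2. *$|e(x)-e(x')|\lesssim E\,(|x-x'|/h_L)^{\bar\alpha}$ when $x,x'$ lie in the same cell of side $h_L$.*
3. *$\mathbb E\xi_k(x)^2\lesssim\sigma_k^2$ for all $x$, and $\operatorname{Var}\int\psi\xi_k\lesssim\|\psi\|_2^2/N$ for all $\psi\in L^2$.*

*Proof.* Let $s(x)=\mathbb E[S_1|x]$ and $a_l(x)=\mathbb E[K_1^{\sigma_l^2}|x]$. Then

$$\mathbb E[\xi_k|\xi_1,\dots,\xi_{k-1}]=T_k\Big(ps-\sum_{l<k}pa_l\xi_l\Big). \tag{6}$$

Take expectations and use (4) and (5). Since $\operatorname{dist}_\infty(e_{k-1},\mathcal V_k)=\operatorname{dist}_\infty(q_1,\mathcal V_k)\lesssim h_k^\alpha$, we obtain

$$\|e_k\|\lesssim\eta\|e_{k-1}\|+h_k^\alpha+r^{\bar\gamma}+\sum_{l<k}\sigma_l^{2\gamma-2}\|m_l\|.$$

Set

$$E=r^{\bar\gamma}+\Big(h_L^\alpha+\max_k\sigma_k^{2\gamma-2}h_{k-1}^\alpha\Big)\log N.$$

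As $m_k=e_{k-1}-e_k$, induction gives $\|e_k\|\lesssim h_k^\alpha\log N+E$ and $\|m_k\|\lesssim h_{k-1}^\alpha\log N+E$. This proves item 1.

To bound $E$, note that $h_{k-1}^\alpha\lesssim N^\epsilon h_k^\alpha$. The quantity $\sigma_k^{2\gamma-2}h_k^\alpha$ is a power function of $h_k$, so it is largest at $k=0$ or $k=L$. There it is $\lesssim r^{2\gamma-1}\le r^{\bar\gamma}$ and $\le h_L^\alpha\preceq n^{-a}$, respectively.

On a cell of side $h_L$, $e$ is a Taylor remainder of $q_1$ plus a polynomial of sup norm $\lesssim E$. Both satisfy the bound in item 2.

We prove item 3 by induction on $k$. The induction hypothesis and (4) give $\mathbb E[R_k^2|x]\lesssim1$. The variable $\int\psi\xi_k$ is the batch average of $(T_k\psi)(X_i)R_k(Z_i)$. Its expected conditional variance is thus $\lesssim\|\psi\|_2^2/N$. By (6), its conditional mean is a constant minus $\sum_{l<k}\int(T_k\psi)pa_l\xi_l$, which has variance $\lesssim\|\psi\|_2^2/N$ by induction.

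Taking for $\psi$ the reproducing kernel of $\mathcal V_k$ at $x$ gives $\operatorname{Var}\xi_k(x)\lesssim1/(Nh_k^d)$. Finally, (6) and $\|s\|\lesssim r$ give $\|m_k\|\lesssim r\lesssim\sigma_k$. □

**Third step: close pairs.**

Let $W$ be a cell containing $x_0$ of side $H\asymp\rho^{1/\beta}$, with $H=1$ if $\beta=\infty$. Since $\kappa\le\kappa_1$, we have $H\ge h_L$ for small $\epsilon$. Let $\phi_W$ consist of the monomials of degree less than $\beta$, or of the constant alone if $\beta=\infty$. Choose $\theta^*$ with $|\Delta-\phi_W^\top\theta^*|\lesssim\rho$ on $W$.

Put $\mu=\min(1,n^{a-\kappa})$. Choose a dyadic $\ell\le h_L$ and an integer $s_*\ge0$ with

$$\ell\asymp h_L\,\mu^{1/\bar\alpha},\qquad 2^{-s_*}\asymp\mu^{1/(\gamma-1)}.$$

We take the constant in the second relation small enough that $f_j^*(x):=\mathbb E[K_j^{2^{-s_*}}|x]$ lies in $[1/(2M),2M]$.

Fix $\theta$ with $|\theta-\theta^*|\lesssim r$, and use the reference curve $\bar q_2=\hat q_1+\phi_W^\top\theta$ on $W$. For $0\le s\le s_*$ define

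$$K_{j,0}=K_j^1,\qquad K_{j,s}=K_j^{2^{-s}}-K_j^{2^{1-s}}\ \ (s\ge1),\qquad R_{j,s}(Z)=S_j(Z)-\sum_{k=1}^LK_j^{2^{s-s_*}\sigma_k^2}(Z)\,\xi_k(X),$$

$$U(Z,Z')=\sum_{s=0}^{s_*}\big[K_{1,s}(Z)R_{2,s}(Z')-R_{1,s}(Z)K_{2,s}(Z')\big].$$

A narrow response window in one factor is thus paired with wider windows in the other. Write $x\sim x'$ if both points lie in the same cell of side $\ell$ inside $W$. With two fresh batches $(Z_i)$ and $(Z'_{i'})$, set

$$V(\theta)=\frac1{N^2H^d\ell^d}\sum_{i,i'}\mathbf 1\{X_i\sim X'_{i'}\}\,\phi_W(X'_{i'})\,U(Z_i,Z'_{i'}).$$

**Lemma 6.3.** *There is a deterministic symmetric matrix $\Gamma_\theta$, with eigenvalues $\asymp1$, such that $\mathbb E|V(\theta)-\Gamma_\theta(\theta^*-\theta)|\preceq\rho$. The expectation includes the randomness of the $\xi_k$.*

*Proof.* Put $D_1=0$ and $D_2=\Delta-\phi_W^\top\theta$. By (4) and Lemma 6.2, for $x\in W$,

$$|\mathbb E[K_{j,s}|x]|\lesssim2^{-s(\gamma-1)},\qquad\mathbb E[K_{j,s}^2|x]\lesssim2^s,\qquad\mathbb E[R_{j,s}^2|x]\lesssim2^{s_*-s},$$

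$$\mathbb E[R_{j,s}|x]=f_j(x)(e+D_j)(x)+O\big(r^{\bar\gamma}+2^{(s-s_*)(\gamma-1)}E\big).$$

The $K_{j,s}$ sum to $K_j^{2^{-s_*}}$, and $s_*\lesssim\log n$. Hence

$$\mathbb E[U|x,x']=f_1^*(x)f_2(x')(e+D_2)(x')-f_1(x)f_2^*(x')e(x)+O(r^{\bar\gamma}+\mu E\log n).$$

For $x\sim x'$, the two terms containing $e$ cancel up to $O(\mu E)$. This uses $f_j^*=f_j+O(\mu)$ and items 1 and 2 of Lemma 6.2. Moreover $\mu E\preceq\rho$. It follows that $|\mathbb EV(\theta)-\Gamma_\theta(\theta^*-\theta)|\preceq\rho$, where

$$\Gamma_\theta=\frac1{H^d\ell^d}\iint_{x\sim x'}\phi_W(x')\phi_W(x')^\top f_1^*(x)f_2(x')p(x)p(x')\,dx\,dx'.$$

All weights are bounded above and below, so the eigenvalues of $\Gamma_\theta$ are $\asymp1$.

For the variance, the bounds above give $\mathbb E[U^2|x,x']\lesssim2^{s_*}\log^2n$. Given $\xi=(\xi_k)$, each coordinate of $V(\theta)$ is a two-sample $U$-statistic. Its kernel $\mathsf k$ satisfies $\mathbb E\mathsf k^2\preceq2^{s_*}/(H^d\ell^d)$. By Cauchy–Schwarz, each of its two projections has second moment $\lesssim\ell^d\,\mathbb E\mathsf k^2$. Hoeffding's decomposition yields

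$$\mathbb E\operatorname{Var}(V(\theta)|\xi)\preceq\frac{2^{s_*}}{NH^d}\Big(1+\frac1{N\ell^d}\Big)\preceq\frac{\mu^{-D}}{n\rho^b}\le\rho^2 .$$

The last inequality is $\kappa\le\kappa_1$ when $\mu=1$, and $\kappa\le\kappa_3$ when $\mu<1$.

Finally, each coordinate of $\mathbb E[V(\theta)|\xi]$ is a constant plus $\sum_k\int\psi_k\xi_k$, with deterministic functions $|\psi_k|\lesssim H^{-d}\mathbf 1_W$. By item 3 of Lemma 6.2, its variance is $\lesssim1/(NH^d)\preceq\rho^2$. □

**Fourth step: iteration.**

Let $\theta_0$ be the coefficient vector of the $L^2(W)$ projection of $\hat q_2-\hat q_1$ on the span of $\phi_W$. Then $|\theta_0-\theta^*|\le C_0r$ for a constant $C_0$. Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t+cV(\theta_t)$ onto the ball of centre $\theta_0$ and radius $C_0r$, where $c>0$ is a small constant. At each iteration, the $\xi_k$ and $V$ are recomputed from $L+2$ fresh batches.

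The ball contains $\theta^*$, so Lemma 6.3 gives a constant $c'>0$ with

$$\mathbb E|\theta_{t+1}-\theta^*|\le(1-c')\,\mathbb E|\theta_t-\theta^*|+O(n^{C\epsilon}\rho).$$

After $O(\log n)$ iterations, $\mathbb E|\theta_t-\theta^*|\preceq\rho$. The estimator $\phi_W(x_0)^\top\theta_t$, clipped to $[0,M]$, has the required risk. □

### 6.3 A family of conditional laws

In all lower bounds, $X$ is uniform. We use Le Cam's inequality in the following form. Suppose that $\Delta(x_0)$ is constant under each of two priors on $\mathcal P$, and that the two values differ by $\delta$. If the two mixture laws of the sample are within total variation $1/2$, then $\mathfrak R_n\ge\delta/4$.

Fix a smooth distribution function $F_0$ with bounded derivatives, points $y_1<\dots<y_J$, and $t_0>0$, such that

$$F_0(y_j+t)=\tau_j+t\qquad\text{for }|t|\le4t_0,$$

these $J$ intervals being disjoint. Let $\chi$ be smooth, even, non-increasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Write $\chi_w=\chi(\cdot/w)$. We consider the laws

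$$F(y|x)=F_0(y)+\sum_j\chi_{t_0}(y-y_j)\,\Psi_j(x,y-y_j). \tag{7}$$

Suppose that each $\Psi_j(x,\cdot)$ has $C^\gamma([-2t_0,2t_0])$ norm at most a small constant $c_0$. Then (7) is a distribution function, its likelihood ratio with respect to $F_0$ lies in $[1/2,3/2]$, and Assumption 3.2 holds for large $M$. Moreover, for $|v|\le t_0$,

$$v+\Psi_j(x,v)=0\quad\Longrightarrow\quad q_j(x)=y_j+v. \tag{8}$$

Set $\mathsf s_j=\mathbf 1\{j>j_*\}-\mathbf 1\{j_0>j_*\}$. Adding $\mathsf s_j\delta$ to each $q_j$ increases $\Delta$ by $\delta$, and changes neither the centre nor the other increments.

Given $\delta\in(0,1)$, put $H=\delta^{1/\beta}$ and $\zeta(x)=\chi(|x-x_0|/H)$. For $\beta=\infty$, put $H=1$ and $\zeta=1$. Then $H^d=\delta^b$, and $\delta\zeta$ has bounded $C^\beta$ norm.

*Proof of Proposition 3.2.* Compare $\Psi_j=0$ with $\Psi_j=-\mathsf s_j\delta\zeta(x)$. The two laws have the same centre, and their $\chi^2$ divergence is $\lesssim\delta^{2+b}$. Take $\delta=cn^{-\kappa_1}$ with $c$ small. □

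The next two proofs use a partition of unity. Fix a smooth $B\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. For $h>0$ and $k\in\mathbb Z^d$, let $B_k(x)=B(x/h-k)$, and call $Q_k=h(k+[-1,1)^d)$ a *block*. The *colour* of $k$ is its class modulo $2$. Each point lies in exactly one block of each of the $2^d$ colours.

### 6.4 Lower bound for constant increments

Fix an integer $m$. For each colour $c$, choose a set $S^c\subset[0,1]$ of $m+2$ points, in such a way that all $2^d(m+2)$ numbers are algebraically independent over $\mathbb Q$. The next lemma shows that a function of one coefficient can be recovered from any linear combination involving that coefficient, up to a polynomial whose degree does not depend on $m$.

**Lemma 6.4.** *Let $\theta\in\mathbb R^{2^d}$ with $\theta_c\ne0$, and let $\iota:S^c\to\mathbb R$. There is a polynomial $P$ of degree less than $2^{d+1}$ such that $\iota(\xi_c)-P(\xi_c)$ depends on $\xi\in\prod_{c'}S^{c'}$ only through $\langle\theta,\xi\rangle$.*

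*Proof.* Let $S$ be the union of the $S^{c'}$, let $(\mathbf e_s)$ be the canonical basis of $\mathbb R^S$, and put $\mathbf s=\sum_ss\,\mathbf e_s$. The vector $\mathbf v(\xi)=\sum_{c'}\theta_{c'}\mathbf e_{\xi_{c'}}$ satisfies $\langle\mathbf v(\xi),\mathbf s\rangle=\langle\theta,\xi\rangle$. Say that $\xi$ and $\xi'$ *collide* if $\langle\theta,\xi\rangle=\langle\theta,\xi'\rangle$. Let $\mathcal W$ be the span of $\mathbf v(\xi)-\mathbf v(\xi')$ over colliding pairs.

The coordinates of $\mathbf s$ satisfy $\dim\mathcal W$ independent linear equations over the field $\mathbb Q(\theta)$. Thus $\mathbb Q(\theta,\mathbf s)$ has transcendence degree at most $2^d+|S|-\dim\mathcal W$. This degree is at least $|S|$, so $\dim\mathcal W\le2^d$.

Consequently $\mathcal W$ is spanned by at most $2^d$ differences, each with at most two non-zero coordinates in $S^c$. There is therefore $T\subset S^c$, with $|T|\le2^{d+1}$, such that all vectors in $\mathcal W$ vanish on $S^c\setminus T$. Since $\theta_c\neq0$, every colliding pair has either $\xi_c=\xi'_c$ or $\xi_c,\xi'_c\in T$. Take $P$ interpolating $\iota$ on $T$. □

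*Proof of Proposition 3.3.*

**First step: the priors.**

Each $S^c$ carries a non-zero signed measure annihilating the polynomials of degree at most $m$. Normalize its positive and negative parts. This gives probability measures $\pi_0^c$ and $\pi_1^c$ with disjoint supports and equal moments up to order $m$. Let $\iota$ be the indicator of the union of the supports of the $\pi^c_1$.

For $\theta$ in the probability simplex of $\mathbb R^{2^d}$, choose $c$ with $\theta_c>0$ and apply Lemma 6.4. Choose a smooth compactly supported function $\Phi$ that is equal to $\iota(\xi_c)-P(\xi_c)$ in a neighbourhood of each value $\langle\theta,\xi\rangle$. Then

$$\iota(\xi_c)=P(\xi_c)+\Phi(\langle\theta',\xi\rangle+t)\qquad\text{for all }\xi, \tag{9}$$

whenever $\theta'$ is near $\theta$ and $|t|$ is small. By compactness, finitely many triples $(c,P,\Phi)$ serve the whole simplex, for all $|t|\le t_1$ with some $t_1>0$. None of these objects depends on $n$.

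Take

$$h=n^{-1/(2\alpha+d)-\epsilon},\qquad A=h^\alpha,\qquad\delta=c_1A^\gamma,$$

with a small constant $c_1\le t_1$. For each $x$, the values $B_k(x)$ over the blocks containing $x$ form a point of the simplex, indexed by colour. Let $(c_x,P_x,\Phi_x)$ be the first triple serving this point, and let $k(x)$ index the block of colour $c_x$ containing $x$. For coefficients $\xi_k\in[0,1]$, define

$$u(x)=A\sum_k\xi_kB_k(x),\qquad\Psi_j(x,t)=-u(x)-\mathsf s_j\delta\big[P_x(\xi_{k(x)})+\Phi_x(t/A)\big].$$

For $c_1$ small and $n$ large, these functions are admissible in (7). The $C^\alpha$ norm of $u$ is bounded independently of $n$ and $m$.

Under hypothesis $i\in\{0,1\}$, draw the $\xi_k$ independently, each from the measure $\pi_i^c$ of its colour. Then $\iota(\xi_k)=i$. By (9) and (8),

$$q_j=y_j+u+i\,\mathsf s_j\delta .$$

Both priors are supported in $\mathcal P$. All increments are constant, and the two values of $\Delta$ differ by $\delta$.

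**Second step: comparison of the mixtures.**

The law of an observation depends on the hypothesis only through $\xi$. We switch the coefficients from $\pi_0$ to $\pi_1$ one at a time. Fix all of them except $\xi_k$, and let $p_s$ be the density of one observation when $\xi_k=s$. The difference $p_s-p_0$ is a polynomial in $s$ of degree at most $2^{d+1}$. It is $O(A)$, and it is supported where $x\in Q_k$ and $p_0\ge1/2$. Therefore

$$\mathsf g(s,s')=\int\frac{(p_s-p_0)(p_{s'}-p_0)}{p_0}$$

has degree at most $2^{d+1}$ in $s$, and $n|\mathsf g|\lesssim nh^dA^2=n^{-\epsilon(2\alpha+d)}$. With $\nu=\pi_1^c-\pi_0^c$, Cauchy–Schwarz gives

$$\Big\|\int p_s^{\otimes n}\,d\nu(s)\Big\|_1^2\le\iint(1+\mathsf g)^n\,d\nu\,d\nu=\sum_{l>m/2^{d+1}}\binom nl\iint\mathsf g^l\,d\nu\,d\nu\lesssim n^{-\epsilon(2\alpha+d)m/2^{d+1}}.$$

Choose $m$ so that this is $O(n^{-4})$. There are $O(h^{-d})=O(n)$ coefficients, so the total variation between the two mixtures tends to zero. Hence $\mathfrak R_n\gtrsim\delta\asymp n^{-\kappa_2-\gamma\alpha\epsilon}$. □

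*Proof of Corollary 4.2.* In this construction, $\|u\|_{H^l}\lesssim Ah^{-l}$ for every integer $l\ge0$. Interpolation gives $\|u\|_{H^\alpha}\lesssim1$, independently of $m$. A Matérn RKHS on the cube is a Sobolev space with an equivalent norm, so it contains the constant function $\mathbf 1$. A positive constant $c$ is then the kSoS function of the operator $c\,\mathbf 1\otimes\mathbf 1$. Both priors are thus supported in the kernel class when $M$ is large. □

### 6.5 Lower bound for rough centres

*Proof of Proposition 3.4.* The hypothesis forces $\gamma>1$ and, by (2), $a<\kappa_3<\kappa_1$. Fix an integer $m>1/\epsilon$ and set

$$h=n^{-(1+\epsilon)/d},\qquad A=h^\alpha,\qquad\mu=n^{a-\kappa_3},\qquad w=\mu^{1/(\gamma-1)},\qquad\delta=n^{-\epsilon}\mu A .$$

Thus $\delta=n^{-\kappa_3-(1+a)\epsilon}$. Since $\kappa_3<\kappa_2<\gamma a$, we have $A=o(w)$. With $H$ and $\zeta$ as in Section 6.3, we have $H\ge h$ for small $\epsilon$.

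We first work on a single block, rescaled to $Q=[-1,1]^d$. A *marked point* is a triple $z=(x,j,t)\in Q\times\{1,\dots,J\}\times\mathbb R$. Let $\mathcal B$ be the space of measurable functions $\varphi(x,j,t)$ that are constant in $t$ on $[-w,w]$ and have finite norm

$$\|\varphi\|_{\mathcal B}=\sup_{x,j}\|\varphi(x,j,\cdot)\|_{C^{\gamma-1}}.$$

The shift to be hidden is $\mathsf d(z)=\mathsf s_j\delta\zeta(x)/A$, with $\zeta$ expressed in the coordinates of the block. It satisfies $\|\mathsf d\|_{\mathcal B}\le n^{-\epsilon}\mu$.

For $0\le r,s\le m$, an *atom* is a function

$$(z_1,\dots,z_r;x'_1,\dots,x'_s)\mapsto\prod_{i\le r}\varphi_i(z_i)\prod_{l\le s}\upsilon_l(x'_l),\qquad\|\varphi_i\|_{\mathcal B}\le1,\quad\|\upsilon_l\|_{C^\alpha(Q)}\le1 .$$

Let $\|G\|_\pi$ be the infimum of $\sum|c_l|$ over representations of $G$ as a countable combination of atoms with coefficients $c_l$. Both $\mathcal B$ and $C^\alpha(Q)$ are algebras, so $\|GG'\|_\pi\lesssim\|G\|_\pi\|G'\|_\pi$.

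**First step: interpolation.**

**Lemma 6.5.** *For each $r\le m$ there are a function $U(x';z)$, symmetric in $z=(z_1,\dots,z_r)$, and a set $\mathcal E_r\subset Q^r$ of Lebesgue measure $\lesssim\mu^{d/\bar\alpha}\log^mn$, with the following properties. First, $\|U\|_\pi\lesssim n^{-\epsilon}\log^mn$. Second, whenever $t_i=0$,*

$$|\mathsf d(z_i)-U(x_i;z)|\le\frac\delta A\,\mathbf 1_{\mathcal E_r}(x_1,\dots,x_r)\sum_{i'\ne i}\mathbf 1\{|t_{i'}|\le2w\}. \tag{10}$$

*Proof.* For $v\in\mathbb R^d$, let $\eta_0(v)=1-\chi(|v|)$ and $\eta_l(v)=\chi(2^{l-1}|v|)-\chi(2^l|v|)$ for $l\ge1$. These functions are non-negative and sum to one for $v\ne0$. On the support of $\eta_l$ within $Q-Q$, we have $2^{-l}\le|v|\lesssim2^{-l}$. Define

$$\Lambda_l(x';x,\tilde x)=\eta_l(x-\tilde x)\times\begin{cases}\langle x'-\tilde x,x-\tilde x\rangle/|x-\tilde x|^2&\text{if }\alpha>1,\\ 1-\chi(2^{l+1}|x'-\tilde x|)&\text{if }\alpha\le1.\end{cases}$$

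It vanishes at $x'=\tilde x$ and equals $\eta_l(x-\tilde x)$ at $x'=x$.

Let $G$ be a fixed smooth compactly supported function. Periodization expands $G(2^lv)$ on $Q-Q$ as a Fourier series $\sum c_\omega e^{\mathrm i\langle\omega,v\rangle}$ with $\sum|c_\omega|(1+2^{-l}|\omega|)\lesssim1$. When $v$ is a difference of two variables, each term splits into products of sines and cosines of these variables. Such a factor has $\mathcal B$ norm at most one. For $\alpha\le1$, its $C^\alpha$ norm is $\lesssim1+|\omega|^\alpha$. Apply this to $\eta_l$, to $2^{-l}\eta_l(v)v/|v|^2$ and to $\chi(2^{l+1}|v|)$, inserting a fixed cutoff when $l=0$. We obtain

$$\|\eta_l(x-\tilde x)\|_\pi\lesssim1,\qquad\|\Lambda_l\|_\pi\lesssim2^{l\bar\alpha}.$$

Choose an integer $l_*$ with $2^{-l_*}\asymp\mu^{1/\bar\alpha}$. Summing over the multi-indices $(l_{i'})_{i'\ne i}$ with $\sum l_{i'}\le l_*$, set

$$L_i(x')=\sum\prod_{i'\ne i}\Lambda_{l_{i'}}(x';x_i,x_{i'}),\qquad\omega_i=\sum\prod_{i'\ne i}\eta_{l_{i'}}(x_i-x_{i'}).$$

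Then $L_i(x_i)=\omega_i\in[0,1]$, and $L_i(x_{i'})=0$ for $i'\ne i$. Moreover $\|L_i\|_\pi\lesssim\mu^{-1}\log^mn$ and $\|\omega_i\|_\pi\lesssim\log^mn$.

Let $\mathcal E_r$ be the set where some $\omega_i\ne1$. For such an $i$, $\prod_{i'\ne i}|x_i-x_{i'}|^d\lesssim2^{-l_*d}$. Given $x_i$, these factors are independent and have bounded densities under the uniform law. This gives the stated measure of $\mathcal E_r$. Finally, put

$$U(x';z)=\sum_{i\le r}\mathsf d(z_i)\big[L_i(x')+(1-\omega_i)\chi_w(t_i)\big].$$

Since $\|\chi_w\|_{\mathcal B}\lesssim w^{1-\gamma}=\mu^{-1}$, the bound on $\|U\|_\pi$ holds. If $t_i=0$, then

$$U(x_i;z)-\mathsf d(z_i)=\sum_{i'\ne i}\mathsf d(z_{i'})(1-\omega_{i'})\chi_w(t_{i'}),$$

which proves (10). □

**Second step: priors on one block.**

The state of a block is a pair in

$$\Omega=\{(\varphi,\upsilon):\ \|\varphi-1\|_{\mathcal B}\le c_2,\ \|\upsilon\|_{C^\alpha(Q)}\le1\},$$

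where $c_2>0$ is a small constant independent of $m$.

**Lemma 6.6.** *There are discrete probability measures $\Pi_0,\Pi_1$ on $\Omega$ such that, for all $r,s\le m$ and all arguments,*

$$\int\prod_{i\le r}\varphi(z_i)\prod_{l\le s}\upsilon(x'_l)\,d\Pi_1=\int\prod_{i\le r}\varphi(z_i)\prod_{l\le s}\big(\upsilon(x'_l)-U(x'_l;z)\big)\,d\Pi_0. \tag{11}$$

*Proof.* Call the left-hand side the moment of type $(r,s)$. We claim that any family $(G_{r,s})_{r,s\le m}$, symmetric in each of the two groups of variables, is the moment family of a discrete signed measure on $\Omega$ of total variation $\lesssim\sum\|G_{r,s}\|_\pi$.

By linearity, it suffices to treat the symmetrization of one atom of type $(r,s)$. Consider the states

$$\varphi=b_0+\sum_{i\le r}b_i\varphi_i,\qquad\upsilon=\sum_{l\le s}b'_l\upsilon_l,$$

with $(b,b')$ in a small fixed box around $(1,0,\dots,0)$. They belong to $\Omega$. Point evaluations on the box span the dual of the space of polynomials of degree at most $2m$. So some fixed, finitely supported signed measure on the box extracts the coefficient of $b_1\cdots b_rb'_1\cdots b'_s$. By homogeneity, its moments of types other than $(r,s)$ vanish. Its moment of type $(r,s)$ is $r!\,s!$ times the symmetrized atom. This proves the claim.

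For a finite positive discrete measure $\nu$ on $\Omega$, consider the family

$$G_{r,s}[\nu]=\int\prod_i\varphi(z_i)\Big[\prod_l\big(\upsilon(x'_l)-U(x'_l;z)\big)-\prod_l\upsilon(x'_l)\Big]d\nu .$$

Every term of its expansion contains a factor $U$, so $\|G_{r,s}[\nu]\|_\pi=o(1)\,\nu(\Omega)$ uniformly in $\nu$. For large $n$, it is therefore the moment family of a signed measure $\nu'$ with $|\nu'|(\Omega)\le\nu(\Omega)/2$.

Start from a point mass $\nu_0$ and put $\nu_{l+1}=|\nu_l'|$. The measures

$$\sum_{l\ge0}\nu_l\qquad\text{and}\qquad\sum_{l\ge0}\nu_l+\sum_{l\ge0}\nu'_l$$

are finite and positive. They have the same mass, because $G_{0,0}=0$. After normalization they satisfy (11), because $G_{r,s}[\nu]$ is linear in $\nu$. □

**Third step: the two hypotheses.**

Attach a label $i_k\in\{0,1\}$ to each block. Draw the states $(\varphi_k,\upsilon_k)$ independently, each from the measure $\Pi_{i_k}$ of its block. On blocks where $\zeta=0$ we have $U=0$, and we take $\Pi_0=\Pi_1$. Returning to the original coordinates, define

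$$\varphi(x,j,t)=\prod_{k:\,x\in Q_k}\varphi_k(x,j,t),\qquad v_j(x)=\sum_kB_k(x)\big[A\upsilon_k(x)+i_k\mathsf s_j\delta\zeta(x)\big],$$

$$\Psi_j(x,t)=\int_0^t\big(\varphi(x,j,t')-1\big)\,dt'-\varphi(x,j,0)\,v_j(x).$$

For $c_2$ small, these functions are admissible in (7). We have $|v_j|\le2A\le w$, and $\varphi$ is constant in $t$ on $[-w,w]$. Hence (8) gives $q_j=y_j+v_j$.

Hypothesis $i$ is the case where all labels equal $i$. The centre is then $y_{j_0}+A\sum_kB_k\upsilon_k$, whose $C^\alpha$ norm is bounded independently of $n$ and $m$. The increment $\Delta$ equals $y_{j_*+1}-y_{j_*}+i\delta\zeta$, and the other increments are constant. Both priors are supported in $\mathcal P$.

**Fourth step: comparison of the mixtures.**

Condition on the design, and link two observations if they lie in a common block. A connected component with more than $m$ observations contains $m+1$ points within distance $O(h)$ of one another. This has probability $\lesssim n(nh^d)^m=n^{1-m\epsilon}\to0$, and we exclude it. Distinct components involve distinct blocks, so their responses are independent under both mixtures.

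Fix a component. It meets at most $2^dm$ blocks, whose labels we switch one at a time. Consider the switch at block $k$, with the states of all other blocks fixed. An observation $(x,y)$ is affected only if $x\in Q_k$ and $t=y-y_j$ satisfies $|t|\le2t_0$ for some $j$. Its likelihood ratio with respect to $F_0$ is then

$$1+\chi_{t_0}(t)\big(\varphi(x,j,t)-1\big)+\chi'_{t_0}(t)\Psi_j(x,t).$$

As a function of the state and label of block $k$, this has the form

$$c+\int\varphi_k(x,j,t')\,\mathfrak m(dt')+c'A\,\varphi_k(x,j,0)\big[\upsilon_k(x)+i_k\mathsf d(x,j,0)\big], \tag{12}$$

with $c$ and $c'$ bounded. The signed measure $\mathfrak m$ has three parts: a bounded atom at $t$, a bounded density between $0$ and $t$, and an atom of mass $O(A)$ at $0$ coming from the other blocks. Thus $\mathfrak m$ has bounded total variation, and

$$|\mathfrak m|([-2w,2w])\lesssim\mathfrak w(y):=w+\sum_j\mathbf 1\{|y-y_j|\le2w\}.$$

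Expand the product of (12) over the affected observations. A term of the expansion selects the second summand for a set $I_0$ of observations and the third for a set $I$. Let $z$ list the marked points of $I_0\cup I$, with $t_i=0$ for $i\in I$. By (11), switching the label changes the prior expectation of the integrand by a bounded multiple of

$$A^{|I|}\int\prod_{i\in I_0\cup I}\varphi_k(z_i)\Big[\prod_{i\in I}\big(\upsilon_k(x_i)+\mathsf d(z_i)-U(x_i;z)\big)-\prod_{i\in I}\upsilon_k(x_i)\Big]d\Pi_0 .$$

This vanishes if $I$ is empty. Let $\mathcal F_k$ be the event that, for some $r\le m$, some $r$ distinct design points in $Q_k$ form a configuration in $\mathcal E_r$ after rescaling. By (10), the last display is at most a constant times

$$A^{|I|-1}\,\delta\,\mathbf 1_{\mathcal F_k}\sum_{i\in I}\ \sum_{i'\in(I_0\cup I)\setminus\{i\}}\mathbf 1\{|t_{i'}|\le2w\}.$$

If $i'\in I$, then $|I|\ge2$ and $A^{|I|-1}\le w$. If $i'\in I_0$, integration against $\mathfrak m$ produces a factor $\mathfrak w(Y_{i'})$. The likelihood factors of the remaining observations are bounded. After averaging over the other blocks, the switch therefore changes the mixture likelihood ratio of the component by

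$$O\Big(\delta\,\mathbf 1_{\mathcal F_k}\sum_i\mathfrak w(Y_i)\Big),$$

where the sum runs over the component.

These likelihood ratios are at least $2^{-m}$, and $\int\mathfrak w^2\,dF_0\lesssim w$. The squared Hellinger distance for the component is thus $\lesssim\delta^2w\sum_k\mathbf 1_{\mathcal F_k}$, the sum being over its blocks that meet the support of $\zeta$. Squared Hellinger distance is subadditive over independent components.

There are $O((H/h)^d)$ blocks meeting the support of $\zeta$. Since $nh^d\le1$, Lemma 6.5 and a union bound give $\mathbb P(\mathcal F_k)\lesssim\mu^{d/\bar\alpha}\log^mn$. Averaging over the design, the squared Hellinger distance between the two mixtures is at most $o(1)$ plus a constant times

$$\Big(\frac Hh\Big)^d\delta^2\,w\,\mu^{d/\bar\alpha}\log^mn=n^{1+\epsilon}\,\delta^{2+b}\mu^D\log^mn\le n^{-\epsilon}\log^mn .$$

The last inequality uses $\delta\le n^{-\kappa_3-\epsilon}$ and $(2+b+D)\kappa_3=1+Da$. The distance tends to zero, and Le Cam's inequality gives

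$$\mathfrak R_n\ge\frac\delta4=\frac14\,n^{-\kappa_3-(1+a)\epsilon}.$$

This proves Proposition 3.4 and completes the proof of Theorem 3.1. □
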